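# Escaping Saddle Points with Inexact Gradients: Nearly Tight Bounds on the Number of Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^d\to\mathbb R$ be bounded below, with Lipschitz gradient and Hessian. Suppose that its values can be queried exactly, while every gradient query carries an adversarial error of norm at most $\hat\epsilon$. Earlier polynomial-query methods that use such gradients to reach an $\epsilon$-second-order stationary point need $\hat\epsilon\lesssim\epsilon/\sqrt d$. We give an algorithm that, for every $\hat\epsilon\le\epsilon/\mathrm{polylog}(d/\epsilon)$, uses $\widetilde O(\epsilon^{-7/4})$ gradient queries and $\widetilde O(d\hat\epsilon^2\epsilon^{-7/2})$ function values. In this range, once $d\hat\epsilon^2/\epsilon^2$ exceeds a logarithmic threshold, the number of values is optimal up to logarithmic factors: every randomized algorithm needs $\Omega(d\hat\epsilon^2\epsilon^{-7/2})$ of them unless it makes $\exp(\Omega(d\hat\epsilon^2/\epsilon^2))$ gradient queries. The same method finds an $\epsilon$-second-order stationary point from $\widetilde O(d\epsilon^{-7/4})$ function values alone, even if each has an adversarial error of size $\epsilon^{3/2}/(d\,\mathrm{polylog}(d/\epsilon))$.

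## I. Introduction

Many implementations of gradient descent never see the true gradient. They run
$$x_{t+1}=x_t-\eta\hat g_t,\qquad \|\hat g_t-\nabla f(x_t)\|\le\hat\epsilon,$$
where $\hat g_t$ comes from finite differences, low-precision arithmetic, a truncated inner solver or a surrogate model. If the goal is a gradient of norm at most $\epsilon$, an error that is a small fraction of $\epsilon$ does no harm. Escaping a saddle point is more delicate. A random perturbation puts only a $1/\sqrt d$ fraction of its length along the escape direction, and a much smaller error can cancel that component.

Bai, Agarwal and Aggarwal [1] analyze perturbed gradient descent in this setting. Their escape argument uses only the bound on the gradient error, and their stopping test uses exact function values. They require $\hat\epsilon$ to be roughly $\epsilon^3/\sqrt d$, which leads to their zeroth-order complexity of roughly $d^2/\epsilon^8$. With gradients alone, polynomially many queries are known to suffice only up to about $\hat\epsilon=\epsilon/\sqrt d$ [2], [3]. The setting of [1], however, also provides function values. This raises the question: *how inaccurate can the gradient be, and how many function values does it take to make up for the inaccuracy?*

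We answer it up to logarithmic factors. In the following summary, the smoothness constants and the initial gap are fixed and $\epsilon$ is small.

- For $\hat\epsilon\le\epsilon/\mathrm{polylog}$, it suffices to make $\widetilde O(\epsilon^{-7/4})$ gradient queries and $\widetilde O(d\hat\epsilon^2\epsilon^{-7/2})$ value queries. For every $\hat\epsilon\le\epsilon$, the sum of these two bounds suffices in total (Theorem 1).
- If $\hat\epsilon\le\epsilon/\mathrm{polylog}$ and $d\hat\epsilon^2/\epsilon^2\ge C\log(1/\epsilon)$, then $\Omega(d\hat\epsilon^2\epsilon^{-7/2})$ values are necessary, even with $\exp(c\,d\hat\epsilon^2/\epsilon^2)$ gradient queries (Theorem 2).
- With no function values, the complexity is $\exp(\Theta(d\hat\epsilon^2/\epsilon^2))$, provided that $\hat\epsilon\le c\epsilon$ and $d\hat\epsilon^2/\epsilon^2\ge C\log(d/\epsilon)$ (Theorem 3).
- With no gradients, $\widetilde O(d\epsilon^{-7/4})$ values suffice under adversarial noise within a polylogarithmic factor of the largest level that polynomially many queries can tolerate (Theorem 4).

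Thus the cost of an inaccurate gradient is exponential in $d\hat\epsilon^2/\epsilon^2$ without function values, and linear in it with them.

The main idea is to cancel the gradient error $e$ without learning it. Estimating $e$ would take about $d$ function values. Drawing a sample from $\mathcal N(e,\sigma^2I)$ takes only about $1+\|e\|^2/\sigma^2$, by rejection sampling. Subtracting that sample turns the adversarial error into Gaussian noise that the adversary cannot influence. We apply this correction to the accumulated error of a momentum method, once per block of steps. The error left over within a block has small partial sums, and we show that this keeps the stuck region around a saddle point thin.

## II. Related Work

**Exact gradients.** Jin et al. [4] introduced the thin stuck region argument, which [1] extends to inexact gradients and on which Lemma 3 is modeled. Acceleration gives the rate $\widetilde O(\epsilon^{-7/4})$ [5], [6]. Our restart-or-average scheme follows Li and Lin [7] and the frictionless heavy-ball method of Marumo and Takeda [8]. In sufficiently high dimension, order $\epsilon^{-7/4}$ queries are necessary even with exact values and gradients [9], [10].

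**Inexact oracles.** Jin, Liu, Ge and Jordan [2] give polynomial algorithms for gradient error $O(\epsilon/\sqrt d)$ and for value error $O(\epsilon^{3/2}/d)$. They prove that the latter level is optimal up to logarithmic factors. Their value-based method is listed in [11] at $\widetilde O(d^2\epsilon^{-5})$ queries. Yin et al. [12] study adversarial gradient errors in Byzantine learning. Gong, Zhang and Li [3] show that perturbed gradient descent tolerates error $\epsilon/d^{1/2+\zeta}$ for $\zeta>0$, and they identify regimes of superpolynomial complexity. Guided evolution strategies [13] combine surrogate gradients with function values. We know of no earlier bound on how many values this combination needs for second-order stationarity.

**Function values only.** With exact values, $\widetilde O(d\epsilon^{-2})$ queries suffice [14], and acceleration gives $\widetilde O(d\epsilon^{-7/4})$ [15]. For first-order stationarity, finite differences applied to [16] give $\widetilde O(d^{4/3}\epsilon^{-3/2}+d^2)$. Our count $d\hat\epsilon^2\epsilon^{-7/2}$ is at most $d\epsilon^{-3/2}$.

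**Borrowed tools.** The Poisson acceptance rule in Algorithm 1 is a standard device from exact simulation [17]. Compensating for accumulated errors is the idea behind error feedback [18]. Our lower bound uses a chain of hidden directions as in [19], and it limits each function value to one linear measurement of the current direction, as in [20]. A hierarchy of reusable coordinate blocks was used in [21] to fit a long chain into low dimension.

## III. Problem Formulation and Assumptions

### A. Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. In the formal statements and proofs, $O(\cdot)$ hides only absolute constants. The notation $\widetilde O(\cdot)$ also hides powers of the logarithm $\chi$ defined below.

### B. Definitions

**Definition 1.** For $f$ with $\rho$-Lipschitz Hessian, $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

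**Definition 2.** A gradient oracle is *$\hat\epsilon$-close* if its answer $\hat g$ at $x$ always satisfies $\|\hat g-\nabla f(x)\|\le\hat\epsilon$. The answer may depend on $f$ and on the whole past of the algorithm, including its past random choices.

### C. Problem Formulation

**Assumption 1.** The gradient of $f$ is $l$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(x_0)-\inf f\le\Delta_f$.

An algorithm knows these parameters and $\hat\epsilon$. It may query exact values and an $\hat\epsilon$-close gradient oracle, and it must return an $\epsilon$-second-order stationary point with probability at least $1-\delta$, where $\delta\le1/2$. Put
$$\kappa=\frac{l}{\sqrt{\rho\epsilon}},\qquad N=\frac{\Delta_f\sqrt\rho}{\epsilon^{3/2}},\qquad \alpha=\frac{\hat\epsilon}{\epsilon},\qquad \chi=\Big\lceil C_0\log\frac{2d\kappa N}{\delta}\Big\rceil,$$
where $C_0$ is a sufficiently large absolute constant. We assume $\kappa,N\ge1$.

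In all algorithms and proofs we replace $f$ by $z\mapsto\sqrt\rho\,\epsilon^{-3/2}f(x_0+\sqrt{\epsilon/\rho}\,z)$. After this rescaling,
$$\rho=\epsilon=1,\qquad l=\kappa,\qquad \Delta_f=N,\qquad \hat\epsilon=\alpha.$$

## IV. Proposed Algorithm

### A. Correction of the Gradient

Suppose the oracle has returned $\hat g_i=\nabla f(x_i)+e_i$ for $i=1,\dots,b$. Two function values reveal $\langle e_i,u\rangle$ almost exactly, for any direction $u$. Given a weight $\lambda>0$, define
$$X_i(u)=\operatorname{clip}_{[-1,1]}\Big(\lambda\Big[\langle\hat g_i,u\rangle-\frac{f(x_i+e^{-\chi}u)-f(x_i)}{e^{-\chi}}\Big]\Big).$$

**Algorithm 1 (Sampling around the error).**

1. Draw $u\sim\mathcal N(0,I)$, a count $P\sim\mathrm{Poisson}(2)$, and independent uniform indices $i_1,\dots,i_P\in\{1,\dots,b\}$.
2. With probability $\prod_{j\le P}\frac{1+X_{i_j}(u)}2$, return $u$. Otherwise go to step 1.

If a call would use more than $\chi$ function values, it stops and returns $0$.

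**Lemma 1.** *Suppose $\lambda\alpha\le\chi^{-1/2}$ and $\lambda\le\chi^7\sqrt d$. Conditionally on the past, the output of Algorithm 1 is within total variation distance $e^{-c\chi}$ of $\mathcal N(\mu,I)$, where $\mu=\frac\lambda b\sum_ie_i$.*

*Proof.* Let $a(u)=\frac1b\sum_iX_i(u)\in[-1,1]$. By the Poisson generating function, a proposal $u$ is accepted with probability $e^{a(u)-1}\ge e^{-2}$. Except with probability $e^{-c\chi}$, one of the first $\lfloor\chi/8\rfloor$ proposals is accepted and their counts $P$ sum to at most $\chi/2$. We may therefore ignore the stopping rule.

Relative to $\mathcal N(0,I)$, the output then has density proportional to $e^{a(u)}$. The target has density proportional to $e^{\langle\mu,u\rangle}$, where $\|\mu\|\le1$ and $\mathbb Ee^{\langle\mu,u\rangle}\ge1$. By Cauchy–Schwarz, their distance is at most
$$\mathbb E\big|e^{a(u)}-e^{\langle\mu,u\rangle}\big|\le C\max_i\big\|X_i(u)-\lambda\langle e_i,u\rangle\big\|_{L^2}.$$
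The finite difference contributes at most $\lambda\kappa e^{-\chi}\|u\|^2/2$ to this difference, which has $L^2$ norm at most $e^{-\chi/2}$. Clipping contributes at most $e^{-c\chi}$, because $\lambda\langle e_i,u\rangle$ is a centered Gaussian of variance at most $1/\chi$. ∎

### B. Corrected Momentum Algorithm

Set
$$h=\frac1{\lceil\sqrt\kappa\rceil},\qquad n=\frac\chi h,\qquad r=\chi^{-4},\qquad \omega=\chi^{-5},\qquad \beta=\frac{\omega}{32\sqrt d}.$$
The block length is $b=1+\lfloor\beta/(h\alpha)\rfloor$ if $\alpha\le\chi^{-6}$, and $b=1$ otherwise. Finally, set
$$\sigma^2=\frac{\omega^2b}{dn},\qquad m=\Big\lceil\chi\Big(\frac{hb\alpha}\sigma\Big)^2\Big\rceil,\qquad \lambda=\frac{hb}{\sigma\sqrt m}.$$

**Algorithm 2 (Corrected momentum).** Start from $x=x_0$ and repeat the following *episode*.

1. Draw $p_0\sim\mathcal N(0,\omega^2I/d)$ and set $y_0=hp_0/2$.
2. For $t=0,\dots,n-1$:
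   - Query $\hat g_t$ at $x+y_t$ and set $p_{t+1}=p_t-h\hat g_t$.
   - If $b$ divides $t+1$, call Algorithm 1 $m$ times on the last $b$ queries. Add $\sigma(u_1+\dots+u_m)/\sqrt m$ to $p_{t+1}$, where the $u_j$ are its outputs.
   - If $\|p_{t+1}\|>r$, the episode *escapes*: replace $x$ by $x+y_t+hp_{t+1}/2$ and end the episode.
   - Set $y_{t+1}=y_t+hp_{t+1}$.
3. If the loop finishes, the episode *stalls* and $x$ is unchanged. Its *candidate* is $x+\bar y$, where $\bar y=\frac1n\sum_{t<n}y_t$.

After $\chi$ consecutive stalls, return the last candidate. Give up after $5N\chi^9$ episodes.

## V. Guarantees for the Proposed Algorithm

**Theorem 1.** *Let $f$ satisfy Assumption 1 and let $0<\hat\epsilon\le\epsilon$. Against every $\hat\epsilon$-close oracle, Algorithm 2 returns an $\epsilon$-second-order stationary point with probability at least $1-\delta$. The number of gradient queries is*
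$$O(\chi^{10}N\sqrt\kappa)=\widetilde O\Big(\frac{\Delta_f\,l^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\Big).$$
*If $\hat\epsilon\le\epsilon/\chi^6$, the number of value queries is*
$$O(\chi^{23}Nd\alpha^2)=\widetilde O\Big(\frac{\Delta_f\sqrt\rho\;d\,\hat\epsilon^2}{\epsilon^{7/2}}\Big),$$
*and it is zero if $\hat\epsilon<\epsilon/(32\chi^6\sqrt d)$. For $\epsilon/\chi^6<\hat\epsilon\le\epsilon$, it is $O(\chi^{23}N(d\alpha^2+\sqrt\kappa))$.*

We have not optimized the powers of $\chi$.

### A. Key Lemmas

We first analyze the *ideal run*, in which each output of Algorithm 1 has exactly the law $\mathcal N(\mu,I)$ given the past. A correction is then $h\sum_se_s+\zeta$. Here the sum runs over the current block, and $\zeta\sim\mathcal N(0,\sigma^2I)$ is independent of the past.

Fix an episode at $x$. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$, $q(y)=\langle g,y\rangle+\frac12y^\top Hy$ and $R=2\chi r$. The lemmas use the following property of the oracle, for an absolute constant $C_1$.

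**(A)** For $\|y\|\le R$, the answer at $x+y$ is $\nabla q(y)+\Gamma(y)+e$ with $\|e\|\le\alpha$. The map $\Gamma$ is fixed before the episode. On this ball it is $C_1R$-Lipschitz and has norm at most $C_1R^2$.

For an $\alpha$-close oracle, (A) holds with $\Gamma(y)=\nabla f(x+y)-\nabla q(y)$.

If $\|p_0\|,\dots,\|p_t\|\le r$, then $\|y_t\|\le R$, and the update reads
$$p_{t+1}=p_t-h\nabla q(y_t)+\phi_t,\qquad \phi_t=-h\Gamma(y_t)+\xi_t+\zeta_t. \tag{1}$$
At the end of a block, $\xi_t=-he_t+h\sum_se_s$ and $\zeta_t\sim\mathcal N(0,\sigma^2I)$. At other times, $\xi_t=-he_t$ and $\zeta_t=0$. If the episode ends early, we complete the sequence $(\zeta_t)$ with fresh Gaussians.

The vectors $p_0,\zeta_0,\dots,\zeta_{n-1}$ are independent, and $\sum_t\mathbb E\|\zeta_t\|^2\le\omega^2$. Moreover,
$$\sum_t\|\xi_t\|\le\frac{2r}\chi,\qquad \max_t\Big\|\sum_{s\le t}\xi_s\Big\|\le\beta. \tag{2}$$
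Indeed, every $\xi_t$ vanishes if $b=1$. Otherwise $\alpha\le\chi^{-6}$, so the first sum is at most $2nh\alpha\le2\chi^{-5}$. Completed blocks cancel in the second sum, which leaves at most $(b-1)h\alpha\le\beta$.

**Lemma 2.** *Under (A), the following holds in an ideal episode with probability at least $1-e^{-c\chi}$. If the episode escapes, then $f$ decreases by at least $r^2/4$. If it stalls, then $\|\bar y\|\le R$ and $\|\nabla f(x+\bar y)\|\le1$.*

**Lemma 3.** *Under (A), if $\lambda_{\min}(H)\le-1/2$, then an ideal episode stalls with probability at most $1/2$.*

The proofs are in Appendices A and B. Lemma 2 uses only the first bound in (2), which needs no corrections when $\alpha\le\chi^{-6}$. In that range, the function values serve only to escape saddle points.

### B. Proof of Theorem 1

*Query counts.* There are at most $5N\chi^9$ episodes, each with at most $n=O(\chi\sqrt\kappa)$ gradient queries. An episode makes at most $K=\lfloor n/b\rfloor$ corrections. Its number of calls to Algorithm 1 is therefore at most
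$$Km\le K+\chi(hn)^2d\alpha^2/\omega^2=K+\chi^{13}d\alpha^2,$$
and each call uses at most $\chi$ values.

If $\alpha\le\chi^{-6}$, then $K\le\chi\alpha/\beta=32\chi^6\alpha\sqrt d$. Since $K$ is an integer, it is zero when this bound is below one, and in any case $K\le K^2\le1024\chi^{12}d\alpha^2$. If $\alpha>\chi^{-6}$, then $K=n$. This gives all the stated counts.

*Reduction to the ideal run.* The choice of $m$ gives $\lambda\alpha\le\chi^{-1/2}$. Whenever $K\ge1$ we have $\alpha\ge\beta/\chi$, so $\lambda\le\chi^7\sqrt d$. Thus Lemma 1 applies to every call. There are $O(\chi^{22}N(d+\sqrt\kappa))$ calls. Coupling them one at a time makes the actual and ideal runs agree with probability at least $1-\delta/2$.

*Correctness of the ideal run.* Except with probability $5N\chi^9(e^{-c\chi}+2^{-\chi})\le\delta/2$, two things hold. Every episode satisfies the conclusion of Lemma 2. Also, by Lemma 3, there are never $\chi$ consecutive stalls at a point with $\lambda_{\min}(H)\le-1/2$.

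There are then at most $4N/r^2=4N\chi^8$ escapes, so the algorithm returns a candidate before giving up. The candidate has gradient norm at most $1$. Its smallest Hessian eigenvalue is at least $-1/2-R\ge-1$. ∎

## VI. A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\kappa,N\ge C$ and*
$$k:=d\min\Big\{\frac{\hat\epsilon^2}{\epsilon^2},\frac1{\log N}\Big\}\ge C\log N.$$
*Consider a randomized algorithm that makes at most $T_f$ value queries and $T_g$ gradient queries. Suppose that it returns an $\epsilon$-second-order stationary point with probability at least $1/2$, for every $f$ satisfying Assumption 1 and every $\hat\epsilon$-close oracle. Then*
$$T_f\ge cNk\qquad\text{or}\qquad T_g\ge e^{ck}.$$

Take $\delta=1/2$ and $\kappa,N\ge C$, and let $\epsilon\sqrt{C\chi/d}\le\hat\epsilon\le\epsilon/\chi^6$. By Theorems 1 and 2, the least possible number of function values is then
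$$\widetilde\Theta\big(\Delta_f\sqrt\rho\;d\,\hat\epsilon^2\,\epsilon^{-7/2}\big)$$
for every gradient budget between $C\chi^{10}N\sqrt\kappa$ and $\exp(c\,d\hat\epsilon^2/\epsilon^2)$.

The oracle in the proof is a fixed function of the query point. The hard function has a bounded gradient, as is also assumed in [1].

### A. The Hard Function

We need about $N$ successive saddle points, and $N$ may be much larger than $d$. We therefore arrange them in a binary tree whose nodes share coordinates.

Fix $J\ge1$. Split $z\in\mathbb R^d$ into blocks $z_1,\dots,z_J$. Each block with $j\ge2$ has dimension $\lfloor d/(2J)\rfloor$, and $z_1$ takes the remaining coordinates, of which there are at least $d/2$. Write $\|z_j\|_*=\sqrt{1+\|z_j\|^2}$.

Take a complete binary tree with internal nodes $1,\dots,L=2^J-1$ and leaves $1,\dots,L+1$, both numbered from left to right. Leaf $t$ lies in the right subtree of node $t-1$ and in the left subtree of node $t$, whenever those nodes exist. Let $j(t)$ be the height of node $t$. The nodes of height one are exactly the odd ones.

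Each node $t$ receives an independent uniform unit vector $a_t$ in block $j=j(t)$. Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $w_j=2^{2j/3}$ and $A=625$, define
$$s_t=|\langle a_t,z_j\rangle|-\tfrac12\|z_j\|_*,\qquad \gamma_t=S(s_t/w_j-1),\qquad \psi_j(s)=\int_0^sS(u)\,S(2w_j+1-u)\,du.$$
Leaf $t\le L$ carries the function
$$\Phi_t=A\,\langle a_t,z_{j(t)}\rangle^2/\|z_{j(t)}\|_*^2,$$
and leaf $L+1$ carries $\Phi_{L+1}=0$. A node $t$ of height $j$, whose children carry $Q_{\rm left}$ and $Q_{\rm right}$, carries
$$Q_t=(1-\gamma_t)Q_{\rm left}+\gamma_t(Q_{\rm right}+B_{j-1})+\psi_j(s_t). \tag{3}$$
Here $B_0=A$ and $B_j=2B_{j-1}+2w_j+1$. By induction, $0\le Q_t\le B_j\le C2^j$. Finally, set
$$F(z)=\tfrac14\sum_j\|z_j\|_*-Q_{\rm root}(z).$$

**Lemma 4.** *The function $F$ is smooth, has a bounded gradient, and satisfies $F(0)-\inf F\le C2^J$. Its gradient and Hessian are $C_2$-Lipschitz for an absolute constant $C_2\ge1$. If $\|\nabla F(z)\|\le1/100$ and $\lambda_{\min}(\nabla^2F(z))\ge-1$, then $s_L(z)>0$.*

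The proof is in Appendix C.

### B. Proof of Theorem 2

We prove a statement for general $J$. Theorem 2 follows by taking the largest $J$ with $C2^J\le N$.

**Lemma 5.** *Suppose that $\kappa\ge C$, $N\ge C2^J$ and $k_J:=d\min\{\alpha^2,1/J\}\ge CJ$. Every algorithm as in Theorem 2 has $T_f\ge c2^Jk_J$ or $T_g\ge e^{ck_J}$.*

*Proof.* Use $f(x)=1000C_2^2F(x/(10C_2))$. Its Hessian is $1$-Lipschitz, its gradient is $10C_2$-Lipschitz, and its gap is $O(2^J)$. By Lemma 4, every correct output has $s_L>0$. The rescaling changes gradient errors only by a constant factor, so we work with $F$.

*The oracle.* Put $\theta=c_1\min\{\alpha,1\}$ for a small constant $c_1\le1/2$. Let $\theta_t=\theta$ for odd $t$, and $\theta_t=1/2$ for even $t$. Say that $z$ *hits* $t$ if
$$|\langle a_t,z_{j(t)}\rangle|>\theta_t\|z_{j(t)}\|_*.$$
In the expansion of (3), the coefficient $\pi_t$ of $\Phi_t$ is a product of factors $\gamma$ or $1-\gamma$ along the path to leaf $t$. We have $\sum_t\pi_t=1$. Since $\|\nabla\gamma_t\|\le C/w_{j(t)}$, we also have $\sum_t\|\nabla\pi_t\|\le C\sum_jw_j^{-1}\le C$. Define
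$$\hat g(z)=\nabla F(z)+\sum_{t\text{ odd, not hit by }z}\nabla(\pi_t\Phi_t)(z).$$
This deletes those terms from $\nabla F$. Each deleted term has $\Phi_t\le A\theta^2$ and $\|\nabla\Phi_t\|\le4A\theta$. Hence $\|\hat g-\nabla F\|\le C\theta$, and the oracle is admissible when $c_1$ is small.

*What a query reveals.* If $z$ does not hit $t$, then $\gamma_t$ and $\psi_{j(t)}(s_t)$ vanish together with their gradients. The vector $a_t$ then enters only through $\pi_t\Phi_t$. This has two consequences for such a query.

1. If $t\ge2$ and $z$ does not hit $t-1$, neither the value nor the gradient answer involves $a_t$, because $\pi_t$ contains the factor $\gamma_{t-1}$.
2. If $t$ is odd, the gradient answer does not involve $a_t$, and the value involves it only through $\langle a_t,z_1\rangle$.

We also use a standard fact. Let $a$ be uniform on the unit sphere of $\mathbb R^D$. Choose $M\le\vartheta^2D/4$ directions in sequence, each as a function of the inner products of $a$ with the earlier ones. If $\Pi$ is the projection onto their span, then
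$$\Pr(\|\Pi a\|>\vartheta)\le e^{-\vartheta^2D/6}. \tag{4}$$
Indeed, we may take the directions to be orthonormal. By rotational invariance, the inner products then have the law of the first $M$ coordinates of $a$. The bound $\Pr(\sum_{i\le M}a_i^2\ge xM/D)\le e^{M(1-x+\log x)/2}$ for $x>1$ [22] gives (4).

*Counting queries.* Fix the randomness of the algorithm and treat its output as one more gradient query. Let $\tau_t$ be the index of the first query that hits $t$, with $\tau_0=1$. Put $M=\lfloor\theta^2d/8\rfloor\ge1$. Call $t$ *bad* if $\tau_t<\infty$ and one of the following holds:

- $t$ is even and $\tau_t\le\tau_{t-1}$;
- $t$ is odd and fewer than $M$ value queries have their index in $[\tau_{t-1},\tau_t)$.

Fix $t$ and condition on all $a_s$ with $s\ne t$. Consider the auxiliary run whose answers are computed as if $t$ were never hit. It agrees with the true run up to and including the choice of query $\tau_t$.

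For even $t$, stop this run before it answers a query that hits $t-1$. By consequence 1, its queries are independent of $a_t$. For odd $t$, stop it before it answers the $M$-th value query from index $\tau_{t-1}$ onward. By both consequences, each of its queries is chosen after at most $M-1$ linear measurements of $a_t$.

In either case, add the direction of a given query to the measured directions and apply (4). That query hits $t$ with probability at most $e^{-c_2k_J}$, for an absolute constant $c_2>0$. Therefore
$$\Pr(\text{some node is bad})\le2^J(T_f+T_g+1)e^{-c_2k_J}.$$

If both conclusions of the lemma fail, with $c$ small and $C$ large, this probability is below $1/2$. Some run is then successful and has no bad node. Success gives $\tau_L<\infty$, and downward induction gives $\tau_0<\tau_1<\dots<\tau_L$. Each of the $2^{J-1}$ odd nodes contributes $M$ value queries, and the intervals are disjoint. Hence $T_f\ge2^{J-1}M\ge c2^Jk_J$, a contradiction. ∎

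## VII. Gradients Alone and Values Alone

The next theorem shows that the exponent in Theorem 2 has the right order.

**Theorem 3.** *Let $f$ satisfy Assumption 1, let $\hat\epsilon\le c\epsilon$, and allow no value queries. Then $O(N\kappa^2d(d+\chi))\,e^{Cd\alpha^2}$ gradient queries suffice to find an $\epsilon$-second-order stationary point with probability at least $1-\delta$. If $\kappa,N,d\alpha^2\ge C$, then $e^{cd\alpha^2}$ queries are necessary.*

Finally, we return to the zeroth-order problem of [1], now with adversarial noise in the values.

**Theorem 4.** *Let $f$ satisfy Assumption 1 and allow no gradient queries. Suppose that each value is returned with an arbitrary error of size at most $\epsilon^{3/2}/(\sqrt\rho\,d\chi^{10})$. Then $O(\chi^{11}dN\sqrt\kappa)$ queries suffice to find an $\epsilon$-second-order stationary point with probability at least $1-\delta$.*

Up to logarithmic factors, this combines the noise tolerance of [2] with the noiseless query count of [15]. Both theorems are proved in Appendix D.

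## VIII. Conclusion

Between the error levels $\epsilon/\sqrt d$ and $\epsilon$, with polylogarithmic margins at both ends, second-order stationarity costs $\widetilde\Theta(d\hat\epsilon^2\epsilon^{-7/2})$ function values unless exponentially many gradients are used. This count can be attained while keeping the accelerated gradient complexity.

We have not determined how much a gradient with error larger than $\epsilon$ can help. We also do not know whether the count of Theorem 1 survives when the values are as noisy as in Theorem 4.

## Appendix A: Proof of Lemma 2

Let $\tau$ be the number of steps performed, so that an escape means $\|p_\tau\|>r$. The vector $\bar p_t=p_t+p_{t+1}-\zeta_t$ and the event $\{t<\tau\}$ are determined before $\zeta_t$ is drawn. With probability at least $1-e^{-c\chi}$,
$$\|p_0\|^2+\sum_t\|\zeta_t\|^2\le\chi\omega^2,\qquad \Big\|\sum_t\zeta_t\Big\|^2\le\chi\omega^2,\qquad \sum_{t<\tau}\langle\zeta_t,\bar p_t\rangle\mathbf 1_{\{\|\bar p_t\|\le7r\}}\le7r\omega\sqrt\chi. \tag{5}$$
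The first two bounds are Gaussian norm bounds. The last sum is a martingale with conditionally Gaussian increments and total conditional variance at most $49r^2\omega^2$.

Assume (5), and note that $\chi\omega^2=r^2/\chi$. For $t<\tau$ we have $\|p_t\|\le r$ and $\|y_t\|\le R$. So (A) and (2) give
$$\sum_{t<\tau}\|\phi_t-\zeta_t\|\le\chi C_1R^2+\frac{2r}\chi=O(r/\chi),\qquad \|\phi_t\|=O(r/\sqrt\chi). \tag{6}$$

*A stall.* Summing (1) gives $\chi\nabla q(\bar y)=p_0-p_n+\sum_t\phi_t$, which has norm at most $3r$. Hence $\|\nabla f(x+\bar y)\|\le3r/\chi+R^2/2\le1$.

*An escape with $\tau=1$.* By (1) and (6), $\|hg+p_1\|=O(r/\sqrt\chi)$. The displacement is $h(p_0+p_1)/2$. Since $h^2\kappa\le1$ and $\|p_1\|>r$, smoothness bounds the change in $f$ by
$$\tfrac12\langle hg,p_0+p_1\rangle+\tfrac18\|p_0+p_1\|^2\le-\big(\tfrac38-O(\chi^{-1/2})\big)\|p_1\|^2\le-r^2/4.$$

*An escape with $\tau\ge2$.* Subtracting two consecutive instances of (1) gives
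$$p_\tau=(2I-h^2H)p_{\tau-1}-p_{\tau-2}+\phi_{\tau-1}-\phi_{\tau-2}.$$
Thus $\|p_\tau\|\le5r$, and all the indicators in (5) equal one.

Put $v_0=0$ and $v_{t+1}=y_t+hp_{t+1}/2$, so that the new point is $x+v_\tau$. Define the energy
$$\mathcal E_t=q(v_t)+\tfrac12p_t^\top\big(I-\tfrac{h^2}4H\big)p_t.$$
We have $v_{t+1}-v_t=\frac h2(p_t+p_{t+1})$ and $\frac12(v_t+v_{t+1})=y_t+\frac h4(p_{t+1}-p_t)$. Since $q$ is quadratic,
$$\mathcal E_{t+1}-\mathcal E_t=\tfrac12\langle p_t+p_{t+1},\,h\nabla q(y_t)+p_{t+1}-p_t\rangle=\tfrac12\langle p_t+p_{t+1},\phi_t\rangle.$$
Summing, and using (5) and (6),
$$\mathcal E_\tau\le\tfrac58\|p_0\|^2+3r\cdot O(r/\chi)+\tfrac12\big(7r\omega\sqrt\chi+\chi\omega^2\big)=O(r^2/\sqrt\chi).$$
The second term of $\mathcal E_\tau$ is at least $3r^2/8$. Also $\|v_\tau\|\le2R$, so the Taylor remainder is at most $(2R)^3/6=O(r^2/\chi)$. Therefore
$$f(x+v_\tau)-f(x)\le-\tfrac38r^2+O(r^2/\sqrt\chi)\le-r^2/4.\qquad∎$$

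## Appendix B: Proof of Lemma 3

Let $v$ be a unit eigenvector for $\lambda_{\min}(H)$. Condition on all the $\zeta_t$ and on the component of $p_0$ orthogonal to $v$. Call a value of $\langle p_0,v\rangle$ *stuck* if some sequence $(\xi_t)$ satisfying (2) keeps $\|p_t\|\le r$ in (1) for all $0\le t\le n$.

We show that two stuck values differ by at most $32\beta=\omega/\sqrt d$. This is the standard deviation of $\langle p_0,v\rangle$, so the stall probability is then at most $1/\sqrt{2\pi}+\Pr(\|p_0\|>r)\le1/2$.

Suppose that two stuck trajectories have $p_0-p_0'=\mu v$ with $\mu>32\beta$. Put $Y_t=y_t-y_t'$ and $D_t=\sum_{s<t}(\xi_s-\xi_s')$. Then $\|Y_t\|\le2R$ and $\|D_t\|\le2\beta$. With $Y_0=-Y_{-1}=h\mu v/2$,
$$Y_{t+1}=(2I-h^2H)Y_t-Y_{t-1}-h^2\big(\Gamma(y_t)-\Gamma(y_t')\big)+h(D_{t+1}-D_t).$$

Let $U_j$ be the Chebyshev polynomial of the second kind evaluated at $I-h^2H/2$, with $U_{-1}=0$. Define $\vartheta>0$ by $\cosh\vartheta=1-h^2\lambda_{\min}(H)/2$. Then $\cosh\vartheta\ge1+h^2/4$, so $\vartheta\ge h/2$. The spectrum of $I-h^2H/2$ lies in $[1/2,\cosh\vartheta]$.

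At a scalar argument $\cos\varphi$,
$$U_j=\frac{\sin((j+1)\varphi)}{\sin\varphi},\qquad U_j-U_{j-1}=\frac{\cos((j+\frac12)\varphi)}{\cos(\varphi/2)},$$
and the hyperbolic versions hold at arguments above one. Consequently,
$$\|U_j\|\le(j+1)e^{j\vartheta},\qquad \|U_j-U_{j-1}\|\le2e^{j\vartheta},\qquad (U_t+U_{t-1})v=W_tv,$$
where $W_t=\sum_{i=-t}^te^{i\vartheta}$.

Solving the recurrence and summing its last term by parts gives
$$Y_t=\frac{h\mu}2W_tv-h^2\sum_{s<t}U_{t-1-s}\big(\Gamma(y_s)-\Gamma(y_s')\big)+h\sum_{s=1}^t(U_{t-s}-U_{t-s-1})D_s.$$
The third term has norm at most $4h\beta W_t\le h\mu W_t/8$.

For the second term, assume inductively that $\|Y_s\|\le h\mu W_s$ for all $s<t$. Since $e^{j\vartheta}W_s\le W_{s+j}$, its norm is at most
$$h^2n^2C_1R\cdot h\mu W_t=\frac{2C_1}\chi\,h\mu W_t\le\frac{h\mu W_t}8.$$
Hence $\frac14h\mu W_t\le\|Y_t\|\le\frac34h\mu W_t$, which closes the induction. At $t=n$ we obtain $\|Y_n\|\ge8h\beta e^{\chi/2}>2R$, by the choice of $\chi$. This is a contradiction. ∎

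## Appendix C: Proof of Lemma 4

The gap bound follows from $0\le Q_{\rm root}\le B_J$.

*Smoothness.* The function $s_t$ is smooth where $s_t>-1/2$, and there its $i$-th derivative has norm at most $C\|z_j\|_*^{1-i}$ for $i=1,2,3$. Both $\gamma_t$ and $\psi_j(s_t)$ vanish where $s_t\le0$, so they are smooth everywhere.

The derivatives of $\gamma_t$ vanish unless $s_t\ge w_j$, which forces $\|z_j\|_*\ge2w_j$. Thus $\|D^i\gamma_t\|\le Cw_j^{-i}$. The first three derivatives of $\psi_j(s_t)$ and of $\Phi_t$ are bounded by $C$.

Fix a unit vector $u=(u_1,\dots,u_J)$. Let $M_i(j)$ be the supremum of $|\partial_u^iQ|$ over all points and all functions $Q$ at height $j$, where leaves have height zero. Put $M_0(j)=B_j$. Leibniz's rule in (3) gives
$$M_i(j)\le M_i(j-1)+C\sum_{p=1}^iw_j^{-p}M_{i-p}(j-1)+C\|u_j\|^i.$$
For $i=1$ this gives $M_1(j)\le C2^{j/3}$. For $i=2$ the increments are then at most $C2^{-j/3}+C\|u_j\|^2$, so $M_2(J)\le C$. For $i=3$ they are at most $C2^{-2j/3}+C\|u_j\|^3$, so $M_3(J)\le C$.

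The term $\frac14\sum_j\|z_j\|_*$ is separable across blocks, and its second and third derivatives are bounded by $C$. Polarization gives the Lipschitz bounds.

*Stationary points.* Let $z$ satisfy the two conditions of the lemma. We descend from the root. On reaching a node $t$ of height $j$, the gates $\gamma$ of its ancestors will be constant near $z$. Locally, $F$ then depends on $z_j$ only through $\frac14\|z_j\|_*-Q_t$.

The function $Q_{\rm right}$ does not involve $z_j$. The function $Q_{\rm left}$ involves it only through $\Phi_t$, with a nonnegative coefficient. Choose $a=\pm a_t$ so that $\langle a,z_j\rangle\ge0$. Then $\partial_a\Phi_t\ge0$, and $\partial_as_t\ge1/2$ wherever $s_t\ge0$. Also $Q_{\rm right}+B_{j-1}-Q_{\rm left}\ge0$.

If $1\le s_t\le2w_j$, then $\psi_j'(s_t)=1$, so $-\partial_aF\ge\frac12-\frac14$. This contradicts the gradient bound. Hence either $s_t<1$, in which case $\gamma_t=0$ near $z$ and we go left, or $s_t>2w_j$, in which case $\gamma_t=1$ near $z$ and we go right.

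If the descent ends at leaf $L+1$, it went right at node $L$, so $s_L>0$. Suppose instead that it ends at a leaf $t\le L$. It then went left at node $t$, so $s_t<1$. As a function of $z_j$, with $j=j(t)$, we have locally
$$F=\tfrac14\|z_j\|_*-\Phi_t-\psi_j(s_t)+\text{const}.$$

Write $z_j=xa+y$ with $x\ge0$ and $y\perp a$. Increasing $\|y\|$ does not increase $\Phi_t$ or $s_t$. Hence $\|\nabla F\|\ge\|y\|/(4\|z_j\|_*)$, and so $\|y\|\le\|z_j\|_*/25$. We also have $x<1+\|z_j\|_*/2$ and $\|z_j\|_*\le1+x+\|y\|$. Together these give $\|z_j\|_*\le5$ and $\|y\|\le1/5$.

Put $\eta=1+\|y\|^2\in[1,1.04]$. Then $\partial_a\Phi_t=2A\eta x/\|z_j\|_*^4\ge2x$, so $-\partial_aF\ge x$. It follows that $x\le1/100$. Therefore $s_t<0$, the term $\psi_j$ vanishes near $z$, and
$$\partial_a^2F\le\frac14-\frac{2A\eta(\eta-3x^2)}{(\eta+x^2)^3}<-1.$$
This contradicts the Hessian bound. ∎

## Appendix D: Proofs of Theorems 3 and 4

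### Proof of Theorem 3

The lower bound is Lemma 5 with $J=1$. For the upper bound, fix a small constant $\eta$ and assume $\alpha\le\eta^2$. We first estimate $H=\nabla^2f(x)$ to spectral error $O(\eta)$.

Query a batch of points $x+y_1,\dots,x+y_M$, with independent $y_i\sim\mathcal N(0,\eta^2I/d)$. For a unit vector $v$, let $y_+$ and $y_-$ maximize and minimize $\langle v,y_i\rangle$ in the batch. Put $t_\pm=\langle v,y_\pm\rangle$ and
$$Z_v=\langle v,\nabla f(x+y_+)-\nabla f(x+y_-)\rangle,\qquad s=\mathbb E(t_+-t_-).$$
Standard bounds on Gaussian maxima give $s=\Theta(\eta\sqrt{\log M/d})$ and $\mathbb E(|t_+|+|t_-|)^2\le Cs^2$. Take the least $M\ge2$ with $s\ge\alpha/\eta$. Then $\log M\le C(1+d\alpha^2/\eta^4)$ and $c\eta/\sqrt d\le s\le C\eta$.

The components of $y_\pm$ orthogonal to $v$ are Gaussian and independent of $(t_+,t_-)$. In computing $\mathbb EZ_v$, we may therefore replace both by one common Gaussian vector. Integrating the Hessian along $v$ gives
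$$|\mathbb EZ_v-s\,v^\top Hv|\le s\eta+Cs^2.$$
The oracle changes $Z_v$ by at most $2\alpha\le2\eta s$. Also, $|Z_v|\le\kappa\|y_+-y_-\|$ has sub-Gaussian norm $O(\kappa)$.

Averaging over $O(\kappa^2d(d+\chi))$ batches therefore estimates $v^\top Hv$ to within $O(\eta)$ simultaneously on a $1/4$-net of the sphere, except with probability $e^{-\chi}$. Any symmetric $\hat H$ consistent with these estimates has $\|\hat H-H\|=O(\eta)$. (This step is economical only in queries, not in computation.)

Now query $\hat g$ at $x$, and let $y$ minimize $\langle\hat g,y\rangle+\frac12y^\top\hat Hy$ over $\|y\|\le1/4$. Its multiplier $\mu\ge0$ satisfies $(\hat H+\mu I)y=-\hat g$ and $\hat H+\mu I\succeq0$.

- If $\mu\ge1/2$, then $\|y\|=1/4$. Moving to $x+y$ decreases $f$ by at least $\frac1{64}-\frac1{384}-O(\eta)\ge\frac1{100}$, and we repeat from there.
- If $\mu<1/2$, then $\|\nabla f(x+y)\|\le\frac18+\frac1{32}+O(\eta)$ and $\lambda_{\min}(\nabla^2f(x+y))\ge-\frac34-O(\eta)$. We return $x+y$.

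There are at most $100N+1$ rounds. ∎

### Proof of Theorem 4

After rescaling, the value error is at most $1/(d\chi^{10})$. Run Algorithm 2 with $\alpha=\chi^{-7}/\sqrt d$, for which it makes no corrections. It suffices to implement an oracle that satisfies (A), except with probability $e^{-c\chi}$ per episode, using $2d\chi$ values per query.

Before each episode, draw $M=d\chi$ independent uniform unit vectors $u_i$. Let $U$ be the matrix with rows $u_i^\top$. Except with probability $2e^{-cM}$, it has full column rank and its pseudoinverse satisfies $\|U^+\|\le2\sqrt{d/M}$ [23].

Answer a query at $x+y$ by applying $U^+$ to the vector of noisy differences
$$\frac{f(x+y+Ru_i)-f(x+y-Ru_i)}{2R},\qquad i=1,\dots,M.$$
The value errors contribute at most $2\sqrt d/(Rd\chi^{10})=\alpha$ to the answer.

Let $E(y)=f(x+y)-f(x)-q(y)$ and $\Psi(y,u)=(E(y+Ru)-E(y-Ru))/(2R)$. Central differences are exact for $q$. So the noiseless answer is $\nabla q(y)+\Gamma(y)$, with
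$$\Gamma(y)=U^+\big(\Psi(y,u_i)\big)_{i\le M}.$$

Fix $\|y\|\le R$ and a unit vector $w$. The functions $\Psi(0,u)$ and $\langle w,\nabla_y\Psi(y,u)\rangle$ are odd in $u$. On the unit ball they are Lipschitz in $u$, with constants $R^2/2$ and $2R$ respectively. By concentration on the sphere [23], their sub-Gaussian norms are $O(R^2/\sqrt d)$ and $O(R/\sqrt d)$. Each of the following therefore holds except with probability $e^{-M}$:
$$\sum_i\Psi(0,u_i)^2\le\frac{CR^4M}d,\qquad \sum_i\langle w,\nabla_y\Psi(y,u_i)\rangle^2\le\frac{CR^2M}d.$$

Take a union bound over a $1/2$-net of vectors $w$ and an $(R/\sqrt d)$-net of points $y$. There are at most $(15\sqrt d)^d\le e^{M/2}$ pairs. Since $\nabla_y\Psi$ is $1$-Lipschitz in $y$, the matrix with rows $\nabla_y\Psi(y,u_i)^\top$ has norm $O(R\sqrt{M/d})$ throughout the ball.

Thus $\Gamma$ is $O(R)$-Lipschitz and $\|\Gamma(0)\|=O(R^2)$, which gives (A). The correctness argument of Theorem 1 now applies, and the number of values is $2d\chi\cdot O(\chi^{10}N\sqrt\kappa)$. ∎
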